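# Sharp Asymptotic Error Constants for Schweitzer's Iteration in Undiscounted Markov Renewal Programming

Claude

*Autonomous unpublished manuscript*

The worst-case error of Schweitzer's iterative scheme for the functional equations

$$v_i^*=\max_k\Big[q_i^k-g^*T_i^k+\sum_{j=1}^N P_{ij}^k v_j^*\Big],\qquad 1\le i\le N,$$

is determined asymptotically, constant included, over unichained programs of all sizes. The constant is smaller by a factor $\sqrt2$ than that of the best earlier bound. Half of Schweitzer's limiting step size is asymptotically minimax among all rules for choosing real steps. A strictly larger constant, found in closed form, governs two-person games at constant step size. It is also the exact asymptotic constant of the constant-step Krasnosel'skii–Mann iteration in normed spaces.

## 1. INTRODUCTION

This paper finds how quickly the scheme of Schweitzer [1] is guaranteed to solve the equations of Markov renewal programming, and how much can be gained by choosing its step size. Write the equations as

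$$F_i(v^*)=g^*,\quad 1\le i\le N,\qquad F_i(v)=\max_k\Big[q_i^k+\sum_jP_{ij}^kv_j-v_i\Big]\Big/T_i^k. \tag{1}$$

Each state $i$ has finitely many alternatives $k$, with rewards $q_i^k$, mean holding times $T_i^k>0$ and transition probabilities $P_{ij}^k$. As in [1], every policy is assumed to be unichained. Then Eq. (1) is solvable, $g^*$ is the maximal gain rate, and $v^*$ is determined up to an additive constant.

Earlier estimates of the speed of the scheme are of two kinds. For a fixed program, convergence is geometric [4], at a rate that depends on the program. Estimates valid for all programs come from the theory of nonexpansive maps. They are due to Baillon and Bruck [5] and to Cominetti, Soto and Vaisman [6], and were applied to undiscounted decision processes by Lee and Ryu [7]. Bravo and Cominetti [8] proved that the universal constant in these estimates cannot be lowered for nonexpansive maps.

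The results below are of the second kind. They show that Markov renewal programs are asymptotically no harder than uncontrolled Markov chains, although games are harder at every constant step size. They also settle, in the asymptotic minimax sense, the choice of step size discussed in [1, Section 8].

## 2. SCHWEITZER'S ITERATIVE SCHEME

With variable steps $\tau_n$, Schweitzer's generalization of White's scheme [2] reads

$$v(n+1)_i=v(n)_i+\tau_n\big[F_i(v(n))-F_N(v(n))\big],\qquad v(0)_N=0. \tag{2}$$

He proved convergence for every positive constant step below

$$\tau^*=\min_{i,k}\,T_i^k/(1-P_{ii}^k).$$

We take $N\ge2$ and choose the unit of time so that $\tau^*=1$.

Odoni's bounds [3] on $g^*$ are $g^+(n)=\max_iF_i(v(n))$ and $g^-(n)=\min_iF_i(v(n))$. Their errors are

$$e^+(n)=g^+(n)-g^*,\qquad e^-(n)=g^*-g^-(n).$$

Let $\ell(n)$ be the largest loss of gain rate incurred by a policy attaining all the maxima in $F(v(n))$. Such a policy satisfies $q_i+\sum_jP_{ij}v(n)_j-v(n)_i\ge g^-(n)T_i$. Averaging over its stationary distribution gives $\ell(n)\le e^-(n)$. Put

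$$H=\max_i[v(0)-v^*]_i-\min_i[v(0)-v^*]_i,\qquad V_n=\sum_{m=0}^{n-1}\tau_m(1-\tau_m).$$

Schweitzer's transformation converts Eq. (2) into an averaging process. Define

$$Ux=x+F(v^*+x)-g^*\mathbf 1=\max_A U_Ax,\qquad U_Ax=c^A+\tilde P^Ax,$$

where $A$ ranges over policies. The numbers $\tilde P_{ij}^k=\delta_{ij}+(P_{ij}^k-\delta_{ij})/T_i^k$ are transition probabilities. By Eq. (1), $c^A\le0$ for every $A$, and $c^{A^*}=0$ for some $A^*$.

Rescale rewards so that $H=1$, and add a constant to $v(0)-v^*$ to obtain $x_0\in[0,1]^N$. The vectors

$$x_{n+1}=(1-\tau_n)x_n+\tau_nUx_n \tag{3}$$

differ from $v(n)-v^*$ by constants, so $Ux_n-x_n=F(v(n))-g^*\mathbf 1$. The map $U$ is monotone, commutes with the addition of constants, and fixes $0$. It is therefore a nonexpansive self-map of $[0,1]^N$ in the maximum norm, and Eq. (3) is its Krasnosel'skii–Mann iteration. For $0<\tau_m\le1$ the bound of [6, 7] is

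$$e^\pm(n)\le H/\sqrt{\pi V_n}. \tag{4}$$

## 3. GENERALIZATION TO GAMES

The proof of Eq. (4) uses only nonexpansiveness, and by [8] no argument of that kind can lower its constant uniformly in the steps. To identify what more is needed, we also consider games.

In a *game*, the data carry two indices $k,l$ from finite sets, and $\max_k$ in Eq. (1) becomes $\min_l\max_k$. We assume that every pair of policies is unichained and that Eq. (1) has a solution. The definitions of $\tau^*$, $H$ and $e^\pm$ carry over, as do Eqs. (2)–(4). What is lost is the representation of $U$ as a maximum of affine maps.

## 4. SHARP ERROR BOUNDS

The *worst case* of an error means the supremum of its ratio to $H$. The supremum is over all unichained programs (or games) with $\tau^*=1$, of any size, and all starting vectors with $H>0$.

**Theorem 1.** *Let $0<\tau_m\le1$. For programs, the worst case of each of $e^+(n)$, $e^-(n)$ and $\ell(n)$ is*

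$$\frac{1+o(1)}{\sqrt{2\pi V_n}},$$

*where $o(1)\to0$ as $V_n\to\infty$, uniformly in the steps. If every step equals $1/2$, the worst case of $e^+(n)$ is exactly $2^{-n}\binom{n}{\lfloor n/2\rfloor}$ for every $n$.*

**Theorem 2.** *For each $n$ there are a program with $2n+2$ states and one alternative per state, and a starting vector with $H=1$, such that*

$$e^+(n)=e^-(n)\ge(1-o(1))\sqrt{2/(\pi n)}$$

*for all real $\tau_0,\dots,\tau_{n-1}$. Here $o(1)\to0$ as $n\to\infty$, uniformly in the steps.*

For $0<\tau<1$ define

$$\Phi(\tau)=\tau(1-\tau)(2-\tau)-\tau^3\sum_{i,j\ge1}\big[(1-\tau)^i+(1-\tau)^j-1\big]_+ . \tag{5}$$

The sum has finitely many nonzero terms, and none if $\tau\ge1/2$.

**Theorem 3.** *Fix a constant step $\tau\in(0,1)$. For games, the worst case of each of $e^+(n)$ and $e^-(n)$ is*

$$\frac{1+o(1)}{\sqrt{\pi\Phi(\tau)\,n}},\qquad n\to\infty.$$

*The same formula gives the supremum of $\|Ux_n-x_n\|$ in Eq. (3) over all nonexpansive self-maps of convex sets of diameter 1 in normed spaces. Moreover*

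$$\tau(1-\tau)<\Phi(\tau)<2\tau(1-\tau), \tag{6}$$

*and $\Phi$ attains its maximum, $3/8$, only at $\tau=1/2$.*

For maps that are affine, the relation of the error to sums of Bernoulli variables and the shift example are known [6]. A lower bound of order $n^{-1/2}$ for all steps in $[0,1]$ appears in [10]. The main new assertion of Theorem 1 is the upper bound in the presence of maximization.

The worst case in Theorem 3 was characterized in [8], following Baillon and Bruck [9], through a recursion of transportation problems. The contribution here is its asymptotic evaluation.

## 5. REDUCTION TO DISTANT ITERATES

In this section $U$ is any nonexpansive self-map of a convex set of diameter at most 1, and $0<\tau_m\le1$.

Extend the steps to $m<0$ by a constant: $\tau$ in Theorem 3, and $1/2$ otherwise. For all integers $m$ define $t_m$ and $V_m$ by

$$t_0=V_0=0,\qquad t_{m+1}=t_m+\tau_m,\qquad V_{m+1}=V_m+\tau_m(1-\tau_m).$$

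Let $B_m$ be independent Bernoulli variables with means $\tau_m$, and call $m$ a success if $B_m=1$. The first success met in counting down from $a-1$ has distribution

$$K(a,b)=\tau_b\prod_{b<m<a}(1-\tau_m),\qquad b<a.$$

The $J$th success has distribution $K^J(a,\cdot)$.

Put $y_b=Ux_b$ for $b\ge0$ and $y_b=x_0$ for $b<0$. Induction on $a\ge0$ gives

$$x_a=\sum_bK(a,b)y_b,\qquad t_a-1=\sum_bK(a,b)t_b. \tag{7}$$

Let $\rho(a,b)=\|x_a-x_b\|$ if $a,b\ge0$, and $\rho(a,b)=1$ otherwise. Then $\|y_a-y_b\|\le\rho(a,b)\le1$. The next lemma adapts the random-walk argument of [6].

**Lemma 1.** *Let $0\le m<n$, $V_m<V_n$ and $L,\epsilon\ge0$. Suppose $\rho(a,b)\le L(t_a-t_b)+\epsilon$ whenever $b<m\le a\le n$. Then*

$$\|Ux_n-x_n\|\le L+\epsilon/\sqrt{V_n-V_m}.$$

*Proof.* Put $f(a,b)=\rho(a,b)-L(t_a-t_b)$. By Eq. (7),

$$\|Ux_n-x_n\|-L\le\sum_bK(n,b)f(n,b).$$

For $b<a$, the restriction of $K(a,\cdot)$ to indices below $b$ is a multiple of $K(b,\cdot)$. Cancel this common part in Eq. (7). For $0\le b<a$ the result is

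$$f(a,b)\le\sum_{b'<b\le a'<a}K(a,a')K(b,b')f(a',b').$$

Substitute this repeatedly until every second argument is below $m$. Each remaining value of $f$ is at most $\epsilon$. Thus $\|Ux_n-x_n\|\le L+\epsilon w$, where $w$ is the total remaining weight.

Let $B'$ be an independent copy of $B$, and count successes down from $n-1$. Then $w$ is the probability that, for every $s$, the $s$th success of $B$ has index at least that of the $s$th success of $B'$ whenever the latter index is at least $m$. Equivalently,

$$\sum_{a\le l<n}(B_l-B'_l)\ge0\qquad\text{for } m\le a<n.$$

Let $S$ be this sum at $a=m$. The reflection principle gives $w=\Pr(S\in\{0,1\})$. For $|\xi|\le\pi$, the characteristic function of $S$ is

$$\prod_{m\le l<n}\big[1-4\tau_l(1-\tau_l)\sin^2(\xi/2)\big]\le e^{-4(V_n-V_m)\xi^2/\pi^2},$$

and it is nonnegative. Fourier inversion now gives $w\le\frac12\sqrt{\pi/(V_n-V_m)}$, which suffices. ∎

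The choice $m=L=0$, $\epsilon=1$ gives $\|Ux_n-x_n\|\le V_n^{-1/2}$. Summing the increments of Eq. (3), we obtain

$$\rho(a,b)\le|t_a-t_b|\big/\sqrt{\min(V_a,V_b)}\qquad\text{if }V_a,V_b>0. \tag{8}$$

**Lemma 2.** *Suppose that a class of iterations and a constant $\kappa$ have the following property. For each $\epsilon>0$,*

$$\rho(a,b)\le\kappa\,(t_a-t_b)/\sqrt{V_a}+\epsilon\qquad\text{for all }b<a, \tag{9}$$

*once $V_a$ exceeds a threshold depending only on $\epsilon$ and the class. Then $\|Ux_n-x_n\|\le(\kappa+o(1))/\sqrt{V_n}$ as $V_n\to\infty$, uniformly in the class.*

*Proof.* Take $\epsilon<1$ and choose $m$ with $|V_m-(1-\epsilon)V_n|\le1$. Lemma 1 with $L=\kappa/\sqrt{V_m}$ gives

$$\sqrt{V_n}\,\|Ux_n-x_n\|\le\kappa/\sqrt{1-\epsilon}+\sqrt\epsilon+o(1).$$

Let $\epsilon\to0$. ∎

## 6. PROOF OF THE UPPER BOUND FOR PROGRAMS

We prove Eq. (9) with $\kappa=(2\pi)^{-1/2}$. Below, $\max z$ is the largest component of a vector $z$, and $Z$ is a standard normal variable.

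Put $\bar x_a=\underline x_a=x_a$ for $a\ge0$. For $a<0$ put $\bar x_a=\mathbf 1$ and $\underline x_a=0$. For a probability distribution $\nu$ on the integers, define

$$D(a,\nu)=\max\Big[\bar x_a-\sum_b\nu(b)\underline x_b\Big]\le\sum_b\nu(b)\rho(a,b). \tag{10}$$

The special form of $U$ enters through the following inequality.

**Lemma 3.** *Let $a'$ have distribution $K^J(a,\cdot)$ and let $b$ have distribution $\nu$, with any dependence between them. Then*

$$D(a,\nu)\le E\,D\big(a',K^J(b,\cdot)\big).$$

*Proof.* For $m\ge0$ choose a policy $A(m)$ with $U_{A(m)}x_m=Ux_m$. For $m<0$ take $A(m)=A^*$. Since $c^A\le0=c^{A^*}$, Eq. (7) shows that for every integer $a$ and every policy $A$,

$$\bar x_a\le\sum_mK(a,m)U_{A(m)}\bar x_m,\qquad \underline x_a\ge\sum_mK(a,m)U_A\underline x_m.$$

Let $a,m_1,\dots,m_J=a'$ be a path of the chain $K$, obtained by sampling the intermediate indices conditionally on $a'$. Put $\Lambda=U_{A(m_1)}\circ\cdots\circ U_{A(m_J)}$. Each factor is affine and monotone, so iteration yields

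$$\bar x_a\le E\,\Lambda\bar x_{a'},\qquad \underline x_b\ge\Lambda\Big(\sum_mK^J(b,m)\underline x_m\Big).$$

The second inequality holds for every value of $b$ and every realization of $\Lambda$. We may therefore take its expectation, whatever their dependence, and subtract it from the first. The constant part of $\Lambda$ cancels. Its linear part is a stochastic matrix, which cannot increase the largest component of a vector. ∎

We also need a normal approximation for $K^J$. Let $\bar V$ be the piecewise linear function with $\bar V(t_m)=V_m$. It is nondecreasing and has Lipschitz constant at most 1.

**Lemma 4.** *Let the steps, the index $a$, the integer $J$ and a number $V$ vary so that $V\to\infty$ and $[\bar V(t_a)-\bar V(t_a-J)]/V\to w\in(0,\infty)$. If $a'$ has distribution $K^J(a,\cdot)$, then $(t_{a'}-t_a+J)/\sqrt V$ tends in distribution to $\sqrt w\,Z$.*

*Proof.* Fix $z$, and let $m$ be the least index with $t_m\ge t_a-J+z\sqrt V$. Since $J\ge(w+o(1))V$, eventually $m<a$. The event $a'\ge m$ is the event $\sum_{m\le l<a}B_l\ge J$. This sum has mean $J-z\sqrt V+O(1)$ and variance $(w+o(1))V$. By the central limit theorem, the probability tends to $\Pr(\sqrt w\,Z\ge z)$. ∎

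*Proof of Eq. (9).* Suppose it fails. Then, for some $\epsilon>0$, there is a sequence of iterations and indices $b<a$ with $V=V_a\to\infty$ and

$$\rho(a,b)>(t_a-t_b)/\sqrt{2\pi V}+\epsilon. \tag{11}$$

Since $\rho\le1$, we have $t_a-t_b\le\sqrt{2\pi V}$. Hence $V_b>0$, and so $b>0$, eventually. Order $a,b$ as $\alpha_0,\beta_0$ so that $\rho(a,b)=D(\alpha_0,\delta_{\beta_0})$, where $\delta_{\beta_0}$ is a unit mass. Pass to a subsequence on which $(t_{\alpha_0}-t_{\beta_0})/\sqrt V\to h$.

Fix $\gamma\in(0,1)$, $\eta>0$ and an integer $R\ge1$. For large $V$, choose positive integers $J_1,\dots,J_R$ so that the times $s_r=t_a-J_1-\dots-J_r$ satisfy

$$|\bar V(s_r)-(1-\gamma r/R)V|\le1,\qquad 0\le r\le R.$$

Take independent uniform variables $u_0,\dots,u_{R-1}$ on $(0,1)$, the same ones along the whole sequence. Define

- $\alpha_{r+1}$, for $0\le r<R$, as the quantile of order $u_r$ of $K^{J_{r+1}}(\alpha_r,\cdot)$;
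- $\beta_r$, for $1\le r<R$, as the quantile of order $1-u_r$ of $K^{J_r}(\beta_{r-1},\cdot)$.

Thus each block of moves of $\alpha$ after the first is coupled oppositely to the *preceding* block of $\beta$. Put

$$D_r=D\big(\alpha_r,K^{J_r}(\beta_{r-1},\cdot)\big),\qquad1\le r\le R.$$

The variable $D_r$ depends only on $u_0,\dots,u_{r-1}$, and $|D_r|\le1$. By Lemma 3, $(D_r)$ is a submartingale and $\rho(a,b)\le ED_1$.

Let $Z_r$ be the standard normal quantile of order $u_r$. Convergence in distribution to a nondegenerate normal law implies convergence of quantiles. Apply Lemma 4 inductively with $w=\gamma/R$, for fixed values of the $u_r$. Its hypothesis holds at each stage because the starting time differs from the corresponding $s_r$ by $O(\sqrt V)$. It follows that $(t_{\alpha_r}-s_r)/\sqrt V$ and $(t_{\beta_{r-1}}-s_{r-1})/\sqrt V$ converge, and that their difference tends to

$$h_r=h+\sqrt{\gamma/R}\,(Z_0+2Z_1+\dots+2Z_{r-1}).$$

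Now let $m$ have distribution $K^{J_r}(\beta_{r-1},\cdot)$, with the $u_r$ still fixed. By Lemma 4, $(t_{\alpha_r}-t_m)/\sqrt V$ tends in distribution to $h_r-\sqrt{\gamma/R}\,Z$. Both $V_{\alpha_r}/V$ and $V_m/V$ tend in probability to $1-\gamma r/R\ge1-\gamma$. Equations (8) and (10), together with $\rho\le1$, give

$$\limsup D_r\le(|h_r|+R^{-1/2})/\sqrt{1-\gamma}.$$

Stop at the first $r$ with $|h_r|\le\eta$, or at $R$ if there is none. Optional stopping and Fatou's lemma give

$$\limsup\rho(a,b)\le\Pr\big(|h_r|>\eta\text{ for }1\le r\le R\big)+\frac{\eta+R^{-1/2}}{\sqrt{1-\gamma}}.$$

The $h_r$ are jointly distributed as $h+\sqrt{\gamma/R}\,Z_0+2W(\gamma(r-1)/R)$, where $W$ is an independent Brownian motion. By continuity of $W$, the upper limit of the last probability as $R\to\infty$ is at most

$$\Pr\big(h+2W\text{ has no zero in }[0,\gamma]\big)=\Pr\Big(|Z|<\frac{|h|}{2\sqrt\gamma}\Big)\le\frac{|h|}{\sqrt{2\pi\gamma}}.$$

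Let $R\to\infty$, then $\eta\to0$, then $\gamma\to1$. We obtain $\limsup\rho(a,b)\le|h|/\sqrt{2\pi}$, contrary to Eq. (11). ∎

Lemma 2 and the inequality $\ell(n)\le e^-(n)$ now give the asymptotic upper bounds of Theorem 1.

For the exact bound, let all steps equal $1/2$ and put $E_n(s)=\max[U^sx_n-x_n]$. The components of $U^s$ are convex, since $U$ is convex and monotone. Hence, for $s\ge1$,

$$U^sx_{n+1}-x_{n+1}\le\tfrac12(U^{s+1}x_n-x_n)+\tfrac12(U^sx_n-Ux_n).$$

This implies $E_{n+1}(s)\le\frac12E_n(s+1)+\frac12E_n(s-1)$. Also $E_n(0)=0$ and $E_0(s)\le1$. Therefore $e^+(n)=E_n(1)$ is at most the probability that a simple random walk from 1 avoids 0 for $n$ steps. That probability is $2^{-n}\binom n{\lfloor n/2\rfloor}$.

## 7. PROOF OF THE LOWER BOUNDS FOR PROGRAMS

Take a deterministic cycle $i\to i+1$ on $N=2n+2$ states, with zero rewards and unit holding times. Then $g^*=0$ and $v^*=0$. Let $v(0)_i$ be 1 for $i\le n+1$ and 0 otherwise. The vector $F(v(0))$ equals $1$ at state $N$, $-1$ at state $n+1$, and 0 elsewhere.

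For arbitrary real steps write

$$\prod_{m=0}^{n-1}(1-\tau_m+\tau_mz)=\sum_{j=0}^np_jz^j .$$

Then $F(v(n))=\sum_jp_jP^jF(v(0))$. Its components at $N-j$ and $n+1-j$ are $p_j$ and $-p_j$, so

$$e^+(n)=e^-(n)=\max_j|p_j|. \tag{12}$$

Suppose first that all steps lie in $[0,1]$. Then $p$ is the distribution of a Bernoulli sum of variance $V_n$. At most $2z\sqrt{V_n}+1$ integers lie within $z\sqrt{V_n}$ of its mean, and their total probability tends to $\Pr(|Z|\le z)$ as $V_n\to\infty$. Letting $z\to0$ afterwards gives

$$\max_jp_j\ge(1-o(1))/\sqrt{2\pi V_n}. \tag{13}$$

For steps $1/2$, the maximum is $2^{-n}\binom n{\lfloor n/2\rfloor}$. This proves the assertions of Theorem 1 about $e^\pm$.

To treat $\ell(n)$, choose $i$ with $(x_n)_i-(x_n)_{i+1}=\max_jp_j$, and take $0<\delta<\max_jp_j$. Add a state 0 with unit holding times and the same starting value as state $i$. In state 0 one may move to $i+1$ with reward 0, or stay with reward $-\delta$.

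Induction in Eq. (3) gives $(x_m)_0\ge(x_m)_i$. Thus $(x_n)_0-\delta>(x_n)_{i+1}$, and staying is the unique maximizer at iteration $n$. This remains true if every state of the cycle is given a sufficiently small probability of moving to 0. The program is then unichained, with $g^*=0$, $v^*=0$ and $\ell(n)=\delta$. Letting $\delta$ increase to $\max_jp_j$ completes Theorem 1.

For Theorem 2, note that $|\tau|$ and $|1-\tau|$ differ by exactly 1 when $\tau\notin[0,1]$. By the triangle inequality, multiplication by $1-\tau+\tau z$ then cannot reduce the largest absolute coefficient of a polynomial. Deleting all such steps therefore cannot increase the right side of Eq. (12).

The remaining steps have variance $V\le n/4$. If $V\ge\sqrt n$, Eq. (13) gives the result. If $V<\sqrt n$, Chebyshev's inequality gives $\max_jp_j\ge3/(16n^{1/4}+4)$, which is stronger for large $n$. ∎

## 8. PROOF FOR GAMES

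Let the step be a constant $\tau$, and put $\theta=1-\tau$. One move of $K$ lowers the index by a geometric variable $G\ge1$, with $\Pr(G>i)=\theta^i$. Let $\sigma^2$ be the largest value of $E(G-G')^2$ over all couplings of two such variables.

The Hoeffding–Fréchet bound gives

$$E(G-1)(G'-1)=\sum_{i,j\ge1}\Pr(G>i,\,G'>j)\ge\sum_{i,j\ge1}[\theta^i+\theta^j-1]_+ , \tag{14}$$

with equality for opposite quantiles. (This coupling of geometric variables is studied in [12].) Since $E(G-1)^2=\theta(1+\theta)/\tau^2$, Eq. (5) says that

$$\Phi(\tau)=\tau^3\sigma^2/2. \tag{15}$$

**The upper bound.** Let $U$ be as in Section 5. By Lemma 2 and Eq. (15), it suffices to prove, uniformly in $U$, $x_0$ and $b<a$, that

$$\rho(a,b)\le(a-b)\sqrt{2/(\pi\sigma^2\tau a)}+o(1),\qquad a\to\infty. \tag{16}$$

As in Section 6, we may work along a sequence with $(a-b)/\sqrt a\to h<\infty$.

Let $(a_r,b_r)$ descend from $(a,b)$ by independent copies of the extremal pair $(G,G')$. By Eq. (7), $\rho(a_r,b_r)$ is a submartingale. Fix $\gamma\in(0,1)$ and $\eta>0$. Stop when $|a_r-b_r|\le\eta\sqrt a$, or at $r=\lfloor\gamma\tau a\rfloor$ if this has not happened.

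With probability tending to 1, both indices are then at least $(1-\gamma)a/2$. By Eq. (8), a stop of the first kind contributes $O(\eta)+o(1)$ for fixed $\gamma$. By Donsker's theorem, a stop of the second kind has probability at most

$$\Pr\big(|Z|\le h/(\sigma\sqrt{\gamma\tau})\big)+o(1)\le h\sqrt{2/(\pi\sigma^2\gamma\tau)}+o(1).$$

Letting $\eta\to0$ and then $\gamma\to1$ proves Eq. (16).

**An extremal game.** The following is the construction of [8], arranged to give a finite game. For $a\ge0$, let $K^\circ(a,\cdot)$ be $K(a,\cdot)$ with all its mass on negative indices moved to $-1$. Put $d(-1,-1)=0$ and $d(-1,a)=d(a,-1)=1$. For $a,b\ge0$ define recursively

$$d(a,b)=\min E\,d(a',b'), \tag{17}$$

over all couplings of $K^\circ(a,\cdot)$ and $K^\circ(b,\cdot)$. By induction, $d$ is a pseudometric bounded by 1. For $0\le a,b\le n+1$, Kantorovich–Rubinstein duality gives

$$d(a,b)=\max_f\sum_m\big[K^\circ(a,m)-K^\circ(b,m)\big]f(m), \tag{18}$$

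where $f:\{-1,\dots,n\}\to[0,1]$ ranges over the functions that are 1-Lipschitz for $d$.

Create a state for each ordered pair $(a,b)$, carrying a maximizer $f$ of Eq. (18). Add two states carrying $f\equiv1$ and $f\equiv0$, the latter being state $N$. Let $y_m$ be the vector of the values $f(m)$, and put $x_a=\sum_mK^\circ(a,m)y_m$. Then

$$x_{a+1}=(1-\tau)x_a+\tau y_a,\qquad \max[x_a-x_b]=d(a,b),\qquad \max[y_a-y_b]\le d(a,b),$$

for all nonnegative indices at which these vectors are defined.

Let $\mathcal S$ consist of $(0,0)$ and the pairs $(x_a,y_a)$, $0\le a\le n$. Any two members satisfy $\max[y-y']\le\max[x-x']$; the two constant coordinates ensure this when one member is $(0,0)$. Hence

$$(Uz)_i=\min_{(x,y)\in\mathcal S}\ \max_j\,[\,y_i-x_j+z_j\,]$$

satisfies $Ux=y$ for each $(x,y)\in\mathcal S$. This defines a game with unit holding times, $\tau^*=1$, $g^*=0$ and $v^*=0$. Starting from $x_0$, it has $H=1$ and

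$$e^+(n)=e^-(n)=d(n+1,n)/\tau. \tag{19}$$

Replacing $Uz$ by $(1-\epsilon)Uz+\epsilon z_N\mathbf 1$ makes every pair of policies unichained. It leaves $\tau^*$, $g^*$ and $v^*$ unchanged, and changes the errors by an amount tending to 0 with $\epsilon$. It remains to bound $d(n+1,n)$ from below.

**A preliminary estimate.** For $s>0$ and $h\ge0$ put $\psi_s(h)=\Pr(|Z|\le h/(\sigma\sqrt s))$. Fix $\eta\in(0,1)$. We claim that, for a sufficiently small $\delta>0$ and all large $n$,

$$d(a,b)\ge(1-\eta)\,\psi_{\eta n}(a-b)\qquad\text{if }\ \delta n/2\le b\le a\le2\delta n. \tag{20}$$

Let $S_m$ be binomial with parameters $m$ and $\tau$. For integers $j\ge-1$ put $f_j(m)=\Pr(S_m\le j)$ if $m\ge0$, and $f_j(-1)=1$. The function $f_{-1}$ is 1-Lipschitz for $d$. For $a,j\ge0$ we have $f_j(a)=\sum_mK^\circ(a,m)f_{j-1}(m)$. By Eq. (17) and induction, every $f_j$ is 1-Lipschitz. Thus

$$d(a,b)\ge\Pr(S_b\le j)-\Pr(S_a\le j)=\tau\sum_{b\le m<a}\Pr(S_m=j).$$

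Let $M=2/(\tau\sqrt\eta)$. If $a-b\ge M\sqrt{\delta n}$, take $j=\lfloor\tau(a+b)/2\rfloor$. Chebyshev's inequality then gives $d(a,b)\ge1-\eta$.

Otherwise take $j=\lfloor\tau b\rfloor$. For large $n$, the local de Moivre–Laplace theorem gives $d(a,b)\ge c(a-b)/\sqrt{\delta n}$, where $c>0$ depends only on $\tau$ and $M$. Since $\psi_{\eta n}(h)\le h/(\sigma\sqrt{\eta n})$, any $\delta<\min(\frac12,c^2\sigma^2\eta)$ establishes Eq. (20).

**The lower bound.** By Eq. (18), the transportation cost depends only on the difference of the two distributions. So Eq. (17) has an optimal coupling that leaves their common mass in place. For $a\ge b$, this coupling merges the indices with probability $\theta^{a-b}$, and otherwise gives $a'\ge b>b'$.

Lift it to a coupling of $K(a,\cdot)$ and $K(b,\cdot)$ by resampling the index $-1$ from the conditional distribution on the negative integers, using one sample if the indices merge. If $b<0$, use any coupling that leaves the common mass in place. Run this chain from $(a_0,b_0)=(n+1,n)$ for $J=\lfloor(1-\delta)\tau n\rfloor$ moves. Equation (17) gives

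$$d(n+1,n)\ge E\,[\,d(a_J,b_J);\ b_J\ge0\,].$$

Each index separately descends by independent geometric variables. By Chebyshev's inequality, both $a_J$ and $b_J$ lie in $[\delta n/2,2\delta n]$ except with probability $O(1/n)$. Writing $h_r=a_r-b_r$, we obtain from Eq. (20)

$$d(n+1,n)\ge(1-\eta)\,E\psi_{\eta n}(h_J)-O(1/n). \tag{21}$$

The process $h_r$ is a nonnegative martingale, started at 1 and absorbed at 0. Its increments have conditional variance at most $\sigma^2$ and uniformly bounded conditional third absolute moments. On $h\ge0$,

$$\psi_s''\le0,\qquad \partial_s\psi_s=\tfrac12\sigma^2\psi_s'',\qquad \psi_s'''=O(s^{-3/2}),\qquad\partial_s^2\psi_s=O(s^{-2}).$$

Apply Taylor's formula to each increment of $\psi_{\eta n+J-r}(h_r)$ and sum. This yields

$$E\psi_{\eta n}(h_J)\ge\psi_{\eta n+J}(1)-C(\eta n)^{-3/2}\sum_{r<J}\Pr(h_r>0), \tag{22}$$

where $C$ depends only on $\tau$.

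For any $L\ge1$, Markov's inequality gives $\Pr(h_r>L)\le1/L$. Whenever $0<h_r\le L$, the next move merges the indices with probability at least $\theta^L$, and merging happens at most once. The sum in Eq. (22) is therefore at most $J/L+\theta^{-L}$. As $L$ is arbitrary, it is $o(n)$.

Finally, $J\le\tau n$ and $\psi_s(1)\sim\sqrt{2/(\pi\sigma^2s)}$ as $s\to\infty$. Equations (21) and (22) give

$$\liminf_{n\to\infty}\sqrt n\,d(n+1,n)\ge(1-\eta)\sqrt{\frac{2}{\pi\sigma^2(\tau+\eta)}} .$$

Let $\eta\to0$ and use Eqs. (15) and (19). This proves the lower bound for games. It also proves it for normed spaces, because $U$ is a nonexpansive self-map of the unit cube. The remaining assertions about $\Phi$ are verified in Section 10.

## 9. MOTIVATING THE CONSTANTS

The following interpretation is not needed for the proofs. The error behaves like the probability that two random clocks, started one unit apart, never agree. This is about $\sqrt{2/(\pi\Sigma)}$, where $\Sigma$ is the variance accumulated by their difference.

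Independent clocks give $\Sigma=2V_n$, and hence Eq. (4). Mirror-image clocks, as in the reflection coupling of diffusions [11], would give $\Sigma=4V_n$. In a game the clocks must be coupled one move at a time. A geometric variable is not symmetric, so only $\Sigma=2\Phi(\tau)n$ is attainable.

In a program, any fixed sequence of decisions gives a lower bound on the value. Lemma 3 uses this to couple long blocks of moves, with a delay of one block. Long blocks are nearly normal, and so they can be mirrored.

## 10. CHOICE OF $\tau$

By Eq. (15), $\Phi(\tau)/[\tau(1-\tau)]$ equals 1 minus the least possible correlation of $G$ and $G'$. That correlation is negative by Eq. (14), since $[\theta^i+\theta^j-1]_+<\theta^{i+j}$. It exceeds $-1$ because $G+G'$ cannot be constant. This proves Eq. (6).

For $\tau\ge1/2$, the function $\Phi(\tau)=\tau(1-\tau)(2-\tau)$ decreases strictly from $3/8$. For $\tau=\frac12-z$ with $0<z<\frac12$, keeping only the term $i=j=1$ in Eq. (5) gives

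$$\Phi(\tau)\le\tfrac38-4z^3+2z^4<\tfrac38 .$$

This completes Theorem 3. The ratio $\Phi(\tau)/[\tau(1-\tau)]$ tends to 1 as $\tau\to1$, in agreement with the sharpness of Eq. (4) proved in [8].

Return now to the original unit of time and take $\tau=\tau^*/2$. The number of iterations that guarantees $g^+(n)-g^-(n)\le\epsilon$ is asymptotically $C\,[H/(\epsilon\tau^*)]^2$ as $\epsilon\to0$, with the following values of $C$.

| Estimate | $C$ |
|---|---|
| Earlier bound, Eq. (4) | $16/\pi$ |
| Sharp value for games | $32/(3\pi)$ |
| Sharp value for programs | $8/\pi$ |

By Theorem 2, no rule for the steps in Eq. (2) lowers the last constant. This includes rules that exceed $\tau^*$, use negative steps, or know the program in advance. Errors of order $1/n$ are attainable by the anchored iteration of [7], which is not of the form (2).

These conclusions concern guarantees that hold for all sizes: the extremal examples grow with $n$, and a particular program may favor another step. No rate has been given for the terms $o(1)$. For games, $\tau^*/2$ has been proved best only among constant steps in $(0,\tau^*)$; whether variable steps do better is left open.
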